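\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf 1}
\newcommand{\V}{\mathsf V}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Smap}{\mathcal S}

\title{Short Convergence Proofs for Accelerated Sinkhorn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acc-Sinkhorn, introduced by Chen and Xu, solves entropy-regularized optimal
transport by adding momentum and a descent test to the Sinkhorn iteration.
We give short, self-contained proofs of its three convergence theorems. The
global linear rate follows, with the same constant, from Jensen's inequality
and strong convexity, without mirror geometry. Local attraction and the
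local accelerated rate both follow from one factored eigenvalue equation.
The $\mathcal O(k^{-2})$ homotopy estimate needs no energy argument, and it
holds without the original assumption on the number of restarts.
\end{abstract}

\section{Introduction}

Entropic regularization turns discrete optimal transport into a
matrix-scaling problem, which Sinkhorn's algorithm solves by normalizing
rows and columns in turn~\cite{Sinkhorn,Cuturi}. The algorithm slows down as
the regularization decreases. Chen and Xu~\cite{CX} address this with a
safeguarded momentum method, Acc-Sinkhorn. This paper simplifies its
convergence theory.

Given positive probability vectors $a\in\R^n$ and $b\in\R^m$ with $m\geq2$,
a cost $C\in\R^{n\times m}$, and $\varepsilon>0$, the problem is
\begin{equation}
\min_{P\geq0}\Bigl\{\langle C,P\rangle
+\varepsilon\sum_{i,j}P_{ij}(\log P_{ij}-1):\
P\one=a,\ P^\top\one=b\Bigr\}.
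\label{eq:eot}
\end{equation}
The main results of~\cite{CX} are a global linear rate for the safeguarded
method, a local accelerated rate for the momentum step, and an
$\mathcal O(k^{-2})$ estimate that assumes a bounded number of restarts per
stage. Their proofs, the only ones we know, treat Sinkhorn as dual mirror
descent.

The tools we use instead are classical. Altschuler, Weed, and
Rigollet~\cite[Lemma~2]{AWR} identify the gain of a scaling step with a
Kullback--Leibler divergence. Lemma~\ref{lem:descent} below is the
row-reduced form of their identity, and its proof is the majorization
argument of iterative scaling and MM algorithms~\cite{DR,Hunter}. Deriving a
linear rate from descent and a gradient inequality goes back to
Polyak~\cite{Polyak}; Carlier~\cite{Carlier} and Qu et al.~\cite{Qu} give
such proofs for Sinkhorn. Knight~\cite{Knight} linearizes the Sinkhorn map.
Its overrelaxed version is analyzed in~\cite{Thibault,Lehmann} through
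Young's eigenvalue relation for successive overrelaxation~\cite{Young},
which is the model for our equation~\eqref{eq:key}.

We prove all three theorems at full strength, under the numbers they carry
in~\cite{CX}, and assume no result of that paper.
\begin{enumerate}
\item For the global rate (Theorem~\ref{thm:global}), one application of
Jensen's inequality gives both the descent estimate and the marginal bound.
It replaces the mirror function, the Fenchel conjugate on a quotient space,
dual relative smoothness, and the Bregman identities used in
Proposition~2.2, Corollary~2.3, and Lemmas~2.4, 2.5, and~2.8 of~\cite{CX}.
The strong-convexity step and the final contraction are standard and are
kept.

\item For the local rate (Theorem~\ref{thm:local}), we show that an
eigenvalue outside the target disk must be real and positive. One chain of
inequalities then gives both conclusions. This replaces the decomposition
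into $2\times2$ blocks, the determinant and discriminant, and the four
evaluations of the characteristic polynomial in~\cite{CX}.

\item The homotopy estimate (Theorem~\ref{thm:homotopy}) follows from the
global rate by summing a geometric series. This replaces all of
\cite[Appendix~A]{CX}, removes the hypothesis on restarts, and gives an
explicit constant.
\end{enumerate}

Section~\ref{sec:sinkhorn} proves two lemmas about the Sinkhorn map,
Section~\ref{sec:method} recalls the method, and
Section~\ref{sec:convergence} proves the theorems.

\section{Sinkhorn and the reduced dual}
\label{sec:sinkhorn}

We work directly with the closed form of the reduced dual. Exponentials,
logarithms, and the quotient $./$ are taken entry by entry, and $\|\cdot\|$
is the Euclidean norm.

\subsection{Reduced dual and Sinkhorn map}

Put $K=\exp(-C/\varepsilon)$. The dual of \eqref{eq:eot} minimizes
$\sum_{i,j}K_{ij}e^{u_i+v_j}-\langle a,u\rangle-\langle b,v\rangle$.
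For fixed $v$, the best $u$ satisfies $e^{u_i}=a_i/(Ke^v)_i$, which leaves
\begin{equation}
f(v)=1+\sum_i a_i\log\frac{(Ke^v)_i}{a_i}-\langle b,v\rangle.
\label{eq:f}
\end{equation}
The normalized rows $q_i(v)$ and the column marginal $c(v)$ of the
corresponding plan are the positive probability vectors given by
\[
q_{ij}(v)=\frac{K_{ij}e^{v_j}}{(Ke^v)_i},
\qquad
c(v)=\sum_i a_iq_i(v).
\]
Differentiating \eqref{eq:f} twice, we find
\begin{equation}
\nabla f(v)=c(v)-b,
\qquad
h^\top\nabla^2f(v)h=\sum_i a_i\operatorname{Var}_{q_i(v)}(h)
\leq\sum_j c_j(v)h_j^2.
\label{eq:derivatives}
\end{equation}

Adding a constant vector to $v$ does not change $f$. Let
$\V=\{v\in\R^m:\one^\top v=0\}$, with orthogonal projection $\pi_\V$. The
variances vanish only for constant $h$, so $\nabla^2f$ is positive definite
on $\V$. Moreover, $f$ is coercive on $\V$, because for $v\in\V$
\[
f(v)-\log\min_{i,j}K_{ij}
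\geq\sum_j b_j\bigl(\max_l v_l-v_j\bigr)
\geq\bigl(\min_j b_j\bigr)\|v\|_\infty.
\]
Hence $f$ has a unique minimizer $x^\star$ in $\V$, and $c(x^\star)=b$.
This point is fixed by the Sinkhorn map
\[
\Smap(v)=\pi_\V\bigl(v+\log(b./c(v))\bigr).
\]

\subsection{Kullback--Leibler bounds}

For positive probability vectors, write
$\KL(b\|c)=\sum_j b_j\log(b_j/c_j)$.

\begin{lemma}[Descent]
\label{lem:descent}
Every $v\in\V$ satisfies $f(\Smap(v))\leq f(v)-\KL(b\|c(v))$.
\end{lemma}

\begin{proof}
Write $c=c(v)$ and $q_i=q_i(v)$. Adding $\log(b./c)$ to $v$ multiplies
$(Ke^v)_i$ by $\langle q_i,b./c\rangle$ and increases $\langle b,v\rangle$
by $\KL(b\|c)$. By \eqref{eq:f} and Jensen's inequality,
\[
f(\Smap(v))-f(v)+\KL(b\|c)
=\sum_i a_i\log\langle q_i,b./c\rangle
\leq\log\langle c,b./c\rangle=0.
\qedhere
\]
\end{proof}

Fix $x_0\in\V$. The set $\mathcal K_0=\{v\in\V:f(v)\leq f(x_0)\}$ is compact
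and convex, and it contains $x^\star$. The constants of~\cite{CX} are
\[
\lambda_{\min}=\min_{v\in\mathcal K_0}\ \min_{h\in\V,\,\|h\|=1}
h^\top\nabla^2f(v)h,
\qquad
M_c=\max_{v\in\mathcal K_0}\|c(v)\|_\infty,
\qquad
\mu=\frac{\lambda_{\min}}{M_c}.
\]
Compactness gives $\mu>0$, and \eqref{eq:derivatives} gives $\mu\leq1$.

\begin{lemma}[Dual gap and marginal error]
\label{lem:gap}
Every $v\in\mathcal K_0$ satisfies
\[
\mu\bigl(f(v)-f(x^\star)\bigr)\leq\KL(b\|c(v))\leq f(v)-f(x^\star).
\]
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{lem:descent} together with
$f(\Smap(v))\geq f(x^\star)$. For the lower bound, note that the entries of
$c=c(v)$ and $b=c(x^\star)$ lie in $(0,M_c]$, where $(t\log t)''\geq1/M_c$.
Expanding $t\log t$ at $c_j$, evaluating at $b_j$, and summing over $j$
gives $\KL(b\|c)\geq\|c-b\|^2/(2M_c)$. By strong convexity on
$\mathcal K_0$,
\[
f(v)-f(x^\star)
\leq\langle c-b,v-x^\star\rangle-\frac{\lambda_{\min}}2\|v-x^\star\|^2
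\leq\frac{\|c-b\|^2}{2\lambda_{\min}}
\leq\frac{\KL(b\|c)}{\mu}.
\qedhere
\]
\end{proof}

\section{Acc-Sinkhorn}
\label{sec:method}

We recall the method of~\cite[Section~3]{CX}. For $\gamma>0$ and
$\alpha=\sqrt{2\gamma}$, the \emph{momentum step} sends
$(x,y)\in\V\times\V$ to the pair $(x^+,y^+)$ defined by
\begin{equation}
(1+\alpha)x^+=\alpha y+\Smap(x),
\qquad
\alpha(1+\alpha)y^+=\alpha y+2(\gamma-1)x^++2\Smap(x^+).
\label{eq:momentum}
\end{equation}
This map is smooth and fixes $(x^\star,x^\star)$.

Let $\sigma=1/(1+\sqrt2)$. At $(x_k,y_k)$, Acc-Sinkhorn accepts the momentum
step as $(x_{k+1},y_{k+1})$ if it passes the \emph{descent test}
\begin{equation}
f(x_{k+1})\leq f(x_k)-\sigma\KL(b\|c(x_k)).
\label{eq:test}
\end{equation}
Otherwise it \emph{restarts} with $x_{k+1}=y_{k+1}=\Smap(x_k)$.

The parameter follows a \emph{homotopy} that begins at $y_0=x_0$. Stage
$\ell=0,1,\ldots$ uses $\gamma=2^{-\ell}$ until
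$\lceil\log4/\log(1+\alpha)\rceil$ steps have been accepted, and then passes
its last pair to the next stage. The index $k$ runs over all steps,
including restarts. If a stopping rule ends the run, the results below apply
to the iterates produced.

\section{Convergence}
\label{sec:convergence}

The two global theorems use only the lemmas above and the test
\eqref{eq:test}. The coefficients in \eqref{eq:momentum} matter only for the
local theorem.

\subsection{Global convergence}

Write $E_k=f(x_k)-f(x^\star)$ for the dual gap.

\begin{theorem}[Global linear convergence]
\label{thm:global}
For any $x_0\in\V$, the Acc-Sinkhorn iterates stay in $\mathcal K_0$ and
satisfy, for all $k\geq0$,
\[
E_{k+1}\leq(1-\sigma\mu)E_k,
\qquad
\max\Bigl\{\KL(b\|c(x_k)),\ \frac{\lambda_{\min}}2\|x_k-x^\star\|^2\Bigr\}
\leq(1-\sigma\mu)^kE_0.
\]
\end{theorem}

\begin{proof}
Since $\sigma<1$, Lemma~\ref{lem:descent} shows that \eqref{eq:test} holds
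at restarts as well. Thus $x_k\in\mathcal K_0$ for all $k$, and the lower
bound in Lemma~\ref{lem:gap} turns \eqref{eq:test} into
$E_{k+1}\leq(1-\sigma\mu)E_k$. Both terms in the maximum are at most $E_k$:
the first by the upper bound in Lemma~\ref{lem:gap}, and the second by
strong convexity and $\nabla f(x^\star)=0$.
\end{proof}

\subsection{Local accelerated convergence}

Let $D=\diag(b)$ and $H=\nabla^2f(x^\star)$. Since $c(x^\star)=b$ and
$c'(x^\star)=H$, the derivative of $\Smap$ on $\V$ is
\[
\Smap'(x^\star)=I-A,
\qquad
A=\pi_\V D^{-1}H|_\V.
\]
The eigenvalues of $A$ lie in $(0,1]$. Indeed, $D^{-1}H$ is similar to the
symmetric matrix $D^{-1/2}HD^{-1/2}$, so by \eqref{eq:derivatives} its
eigenvalues lie in $[0,1]$ and $0$ is simple. As $H\one=0$, it is block
triangular on $\R\one\oplus\V$, with diagonal blocks $0$ and $A$. Let
$\mu_\star$ be the smallest eigenvalue of $A$.

\begin{theorem}[Local accelerated linear convergence]
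\label{thm:local}
Iterate \eqref{eq:momentum} with a fixed $\gamma>0$ and no restarts. Then
$(x^\star,x^\star)$ is a locally attracting fixed point. Suppose also that
$\gamma\leq\mu_\star$ and $(1+\sqrt{2\gamma})^{-1}<\rho<1$. Then there is a
constant $C_\rho$ such that, for all $(x_0,y_0)$ in a neighborhood of
$(x^\star,x^\star)$ in $\V\times\V$,
\begin{equation}
\|x_k-x^\star\|+\|y_k-x^\star\|
\leq C_\rho\,\rho^k\bigl(\|x_0-x^\star\|+\|y_0-x^\star\|\bigr),
\label{eq:local}
\end{equation}
and $f(x_k)-f(x^\star)$ and $f(y_k)-f(x^\star)$ are $\mathcal O(\rho^{2k})$.
\end{theorem}

\begin{proof}
Let $J$ be the Jacobian of the momentum step at $(x^\star,x^\star)$, and let
$r$ be its spectral radius. Suppose that $z$ is an eigenvalue of $J$ for
which $w=(1+\alpha)z$ satisfies $|w|>1$. We show that $0<z<1$ and
$\gamma>\mu_\star$.

By \eqref{eq:momentum}, a complex eigenvector $(\xi,\eta)$ satisfies
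\[
\bigl((w-1)I+A\bigr)\xi=\alpha\eta,
\qquad
(w-1)\alpha\eta=2z(\gamma I-A)\xi.
\]
The first equation forces $\xi\neq0$. Eliminating $\eta$, we see that
$(w-1)((w-1)I+A)-2z(\gamma I-A)$ is singular. This polynomial in $A$ must
therefore vanish at an eigenvalue $\lambda\in[\mu_\star,1]$ of $A$. After
division by $w$, this reads
\begin{equation}
(w-1)\Bigl(1-\frac{1-\lambda}{w}\Bigr)=\frac{2(\gamma-\lambda)}{1+\alpha}.
\label{eq:key}
\end{equation}
The right side is real and greater than $-2$. The left side has imaginary
part $(1-(1-\lambda)/|w|^2)\operatorname{Im}w$, so $w$ is real. If $w<-1$,
the left side is less than $-2$. Hence $w>1$, and \eqref{eq:key} gives
\[
0<(w-1)\Bigl(1-\frac1w\Bigr)
<\frac{2(\gamma-\lambda)}{1+\alpha}
<\frac{\alpha^2}{1+\alpha}.
\]
In particular, $\gamma>\lambda\geq\mu_\star$. The function $(t-1)(1-1/t)$
increases for $t>1$ and equals $\alpha^2/(1+\alpha)$ at $t=1+\alpha$, so
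$w<1+\alpha$, and thus $0<z<1$. We conclude that $r<1$ for every $\gamma>0$,
and that $r\leq(1+\alpha)^{-1}$ when $\gamma\leq\mu_\star$.

As in~\cite{CX}, we finish with Ostrowski's
argument~\cite[Section~10.1]{OR}. Take any $r<\tau<\rho<1$. The norm
$\|e\|_*=\sum_{j\geq0}\tau^{-j}\|J^je\|$ is finite and satisfies
$\|Je\|_*\leq\tau\|e\|_*$. The error $e_k=(x_k-x^\star,y_k-x^\star)$ obeys
$e_{k+1}=Je_k+o(\|e_k\|_*)$, so $\|e_{k+1}\|_*\leq\rho\|e_k\|_*$ whenever
$\|e_k\|_*$ is small enough. Iterating this bound and comparing norms proves
local attraction and \eqref{eq:local}. The bounds on the gaps follow because
\eqref{eq:derivatives} gives $f(v)-f(x^\star)\leq\frac12\|v-x^\star\|^2$.
\end{proof}

Up to a constant, the left side of \eqref{eq:key} is the Joukowski map
$w\mapsto w+(1-\lambda)/w$. The proof uses its familiar property that
nonreal points outside the unit disk have nonreal images.

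\subsection{Global homotopy estimate}

The last theorem holds however often the method restarts.

\begin{theorem}[Global $\mathcal O(k^{-2})$ rate]
\label{thm:homotopy}
For any $x_0\in\V$ and all $k\geq0$, the Acc-Sinkhorn iterates satisfy
\[
f(\Smap(x_k))-f(x^\star)\leq E_k\leq\frac{4E_0}{\sigma^2\mu^2\,(1+k)^2}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:descent} gives the first inequality. Put $t=1-\sigma\mu/2$.
Since $1-\sigma\mu\leq t^2$, Theorem~\ref{thm:global} gives
$E_k\leq t^{2k}E_0$. Now square the bound
$(1+k)t^k\leq\sum_{j=0}^kt^j\leq2/(\sigma\mu)$.
\end{proof}

Theorem~4.3 of~\cite{CX} bounds $f(\Smap(x_k))-f(x^\star)$ by a multiple of
$(1+k)^{-2}$, with a constant that depends on the problem, on $x_0$, and on
an assumed bound for the restarts per stage. It is therefore contained in
Theorem~\ref{thm:homotopy}. The dependence on $\mu$ is present there too,
since the energy argument of~\cite[Appendix~A]{CX} uses the global linear
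rate to control its changing metric.

\section{Conclusion}

The convergence theorems for Acc-Sinkhorn rest on Jensen's inequality,
strong convexity on a sublevel set, and the scalar equation \eqref{eq:key}.
Our proofs of the two global estimates apply to every sequence in $\V$ that
satisfies \eqref{eq:test}, including plain Sinkhorn. An
$\mathcal O(k^{-2})$ bound whose constant depends on $\mu$ therefore does
not by itself show acceleration. The question raised in~\cite{CX}, whether
the homotopy has a uniform accelerated rate, is not settled here.

\begin{thebibliography}{99}

\bibitem{AWR}
{\sc J.~Altschuler, J.~Weed, and P.~Rigollet}, {\em Near-linear time
approximation algorithms for optimal transport via Sinkhorn iteration}, in
Advances in Neural Information Processing Systems, vol.~30, 2017.

\bibitem{Carlier}
{\sc G.~Carlier}, {\em On the linear convergence of the multimarginal
Sinkhorn algorithm}, SIAM J. Optim., 32 (2022), pp.~786--794.

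\bibitem{CX}
{\sc L.~Chen and Z.~Xu}, {\em Accelerating Sinkhorn for entropy-regularized
optimal transport}, arXiv:2605.30267, 2026. Numbering refers to the version
with the descent test and restarts.

\bibitem{Cuturi}
{\sc M.~Cuturi}, {\em Sinkhorn distances: Lightspeed computation of optimal
transport}, in Advances in Neural Information Processing Systems, vol.~26,
2013.

\bibitem{DR}
{\sc J.~N. Darroch and D.~Ratcliff}, {\em Generalized iterative scaling for
log-linear models}, Ann. Math. Statist., 43 (1972), pp.~1470--1480.

\bibitem{Hunter}
{\sc D.~R. Hunter}, {\em MM algorithms for generalized Bradley--Terry
models}, Ann. Statist., 32 (2004), pp.~384--406.

\bibitem{Knight}
{\sc P.~A. Knight}, {\em The Sinkhorn--Knopp algorithm: Convergence and
applications}, SIAM J. Matrix Anal. Appl., 30 (2008), pp.~261--275.

\bibitem{Lehmann}
{\sc T.~Lehmann, M.-K. von Renesse, A.~Sambale, and A.~Uschmajew}, {\em A
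note on overrelaxation in the Sinkhorn algorithm}, arXiv:2012.12562, 2020.

\bibitem{OR}
{\sc J.~M. Ortega and W.~C. Rheinboldt}, {\em Iterative Solution of
Nonlinear Equations in Several Variables}, Academic Press, 1970.

\bibitem{Polyak}
{\sc B.~T. Polyak}, {\em Gradient methods for the minimisation of
functionals}, USSR Comput. Math. Math. Phys., 3 (1963), pp.~864--878.

\bibitem{Qu}
{\sc Z.~Qu, A.~Galichon, W.~Gao, and J.~Ugander}, {\em On Sinkhorn's
algorithm and choice modeling}, arXiv:2310.00260, 2023.

\bibitem{Sinkhorn}
{\sc R.~Sinkhorn}, {\em A relationship between arbitrary positive matrices
and doubly stochastic matrices}, Ann. Math. Statist., 35 (1964),
pp.~876--879.

\bibitem{Thibault}
{\sc A.~Thibault, L.~Chizat, C.~Dossal, and N.~Papadakis}, {\em Overrelaxed
Sinkhorn--Knopp algorithm for regularized optimal transport}, Algorithms, 14
(2021), p.~143.

\bibitem{Young}
{\sc D.~M. Young}, {\em Iterative Solution of Large Linear Systems},
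Academic Press, 1971.

\end{thebibliography}

\end{document}
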